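# Sharp coarsest mesh conditions for nonlinear multigrid applied to smoothly penalized elliptic MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract** The two multigrid methods of Hintermüller and Kopacka for penalized optimal control of the obstacle problem are analyzed in terms of the penalty parameter $\alpha$, the smoothing parameter $\varepsilon$ and the coarsest mesh size $H$. The setting is the finite difference Laplacian on the unit cube in dimension $n\le3$, with inactive control bounds. For the $C^2$-smoothing, bounded data and controls, and a sign condition, the full approximation scheme (FAS) is shown to converge locally at a uniform rate if $H\le c\,\varepsilon\sqrt\alpha$. This order is optimal: for every small $H\ge\varepsilon\sqrt\alpha$ and any number of levels there are grid dependent data of the same class whose unique global minimizer is an unstable fixed point. For the global $C^1$-smoothing such data exist for all small $H$, even with $\alpha,\varepsilon$ fixed. For the method of the second kind, with $n\le2$ and a control cost that is not too small, one fixed analytic example gives local convergence if $H\ll\varepsilon\sqrt\alpha$ and two-grid instability if $\varepsilon\sqrt\alpha\ll H\ll1$.

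**Keywords** MPEC · Obstacle problem · Penalization · Full approximation scheme · Multigrid of the second kind · Lower bounds

## 1 Introduction and problem formulation

Let $\Omega=(0,1)^n$, $n\le3$, and $\nu>0$. We consider the mathematical program with equilibrium constraints (MPEC)

$$
\begin{aligned}
\min\quad& J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{over } y\in H_0^1(\Omega),\ u\in L^2(\Omega)\\
\text{s.t.}\quad& y\ge0,\quad(\nabla y,\nabla(v-y))\ge(f+u,v-y)\quad\forall v\in H_0^1(\Omega),\ v\ge0 .
\end{aligned}
$$

Hintermüller and Kopacka [11] replace the variational inequality by

$$-\Delta y+\beta(y)=f+u,\qquad \beta(y)=-\alpha^{-1}\max\nolimits_\varepsilon(0,-y),$$

where $\max_\varepsilon$ is a smoothed maximum. With $A$ the standard finite difference approximation of $-\Delta$, the discrete optimality system is

$$Ay+\beta(y)-p/\nu=f,\qquad Ap+\beta'(y)p+y=y_d,\qquad u=p/\nu. \tag{1.1}$$

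Control bounds are admitted in [11]. We assume that they are strictly inactive at the solution, so that they do not affect a local analysis.

Two solvers for (1.1) are proposed in [11]. The first is Brandt's FAS [7] with a collective Gauss–Seidel smoother, whose convergence is left open. The second is Hackbusch's multigrid method of the second kind [10]. It is shown to converge for a $C^2$-smoothing under the sign condition

$$1+\beta''(y)p\ge0, \tag{1.2}$$

provided that the coarsest mesh size $H$ is small enough [11, Lemma 4.2]. No dependence of $H$ on $\alpha$ and $\varepsilon$ is given. This dependence matters, because $\alpha$ is sent to zero with the finest mesh size $h$.

We take $\alpha,\varepsilon\in(0,1]$ and show that the decisive quantity is

$$\sigma:=\varepsilon\sqrt\alpha .$$

- For the $C^2$-smoothing, bounded data and controls, and under (1.2), FAS converges locally if $H\le c\sigma$. The rate is uniform, and a V-cycle with one pre-smoothing step suffices (Theorem 3.3).
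- If $\sigma\le H\le H_0$, with $H_0$ independent of $\alpha,\varepsilon$, then FAS is unstable at the global minimizer for some data of this class. This holds for any number of levels and any cycle index (Theorem 3.5). The rule $\alpha\le\frac12h^{2/s}$, $s<1$, of [11] gives $\sigma\le h$, so every hierarchy with $H\le H_0$ falls in this range.
- For the global $C^1$-smoothing, used in the FAS experiments of [11], such data exist for all $H\le H_0$, whatever $\alpha$ and $\varepsilon$ are. They also exist for every concave $C^2$ penalty that keeps the constraint violation of order $h^2$ (Theorem 3.6).
- For the method of the second kind, with $n\le2$ and $\nu>(n\pi^2)^{-2}$, one pair of analytic data gives local convergence if $H\le c\sigma$. For the same data the two-grid spectral radius tends to infinity as $H\to0$ and $H/\sigma\to\infty$ (Theorem 4.3).

The data in the FAS examples depend on the grids. All negative results concern local convergence to the discrete solution. They do not exclude iterates that stay within discretization accuracy, and they do not contradict the experiments in [11].

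Later work on the penalty approach has treated convergence of solutions and derivatives as $\alpha\to0$; see [2, 15]. Local convergence theory for FAS applied to a fixed smooth problem is found in [10, 14]. Collective smoothers for linear-quadratic control are studied in [3, 4], and robustness with respect to $\nu$ in [8]. Multigrid for regularized contact problems without an upper level is analyzed in [17], and mesh dependence of active set solvers for the obstacle problem in [13]. We are not aware of an earlier upper or lower bound for $H$ in terms of $\alpha,\varepsilon$ for either method of [11].

Several of our tools are borrowed. Comparison with the Poisson cycle goes back to [5], see also [4], and the V-cycle induction follows [6, 12]. That point samples of an oscillating coefficient give a poor coarse operator is well known, cf. [9]. What we add are estimates that are sharp in $\sigma$, and an induction with an indefinite quadratic form of Stein type [16] that carries instability through all levels.

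Section 2 contains the estimates for the penalty term. Section 3 treats FAS and Sect. 4 the method of the second kind. Two lemmas on grid functions are proved in the Appendix.

## 2 Penalization and discretization

The smoothings of [11] are

$$
\begin{aligned}
\max\nolimits^g_\varepsilon(0,r)&=r^2/(2\varepsilon)&&\text{on }[0,\varepsilon],\\
\max\nolimits^l_\varepsilon(0,r)&=(r+\varepsilon)^2/(4\varepsilon)&&\text{on }[-\varepsilon,\varepsilon],\\
\max\nolimits^G_\varepsilon(0,r)&=r^3/\varepsilon^2-r^4/(2\varepsilon^3)&&\text{on }[0,\varepsilon],
\end{aligned}
$$

each continued by zero to the left and with slope one to the right. The first two are $C^1$ and the third is $C^2$. In all cases $\beta$ is nonpositive, nondecreasing and concave. For $\max^G_\varepsilon$ and $t=-y/\varepsilon\in(0,1)$ we have

$$\beta=-\frac\varepsilon\alpha t^3\Big(1-\frac t2\Big),\quad \beta'=\frac{t^2(3-2t)}\alpha,\quad \beta''=-\frac{6t(1-t)}{\alpha\varepsilon},\quad \beta'''=\frac{6(1-2t)}{\sigma^2}. \tag{2.1}$$

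We use uniform grids of size $h_\ell=2^{-\ell}H$, $\ell=0,\dots,m$, where $m\ge1$ and $1/H\ge2$ is an integer. Level indices are dropped when they are clear. Grid functions are defined at the interior nodes and extended by zero to the boundary. The product $(\cdot,\cdot)$ and the norms $\|\cdot\|_r$, $\|\cdot\|=\|\cdot\|_2$ give each interior node the weight $h^n$. We set $\|v\|_V^2=(Av,v)$ and $\|v\|_{V^*}^2=(A^{-1}v,v)$.

The eigenfunctions of $A$ are $\phi_k=\prod_i\sin(k_i\pi x_i)$, with eigenvalues $\lambda_k$. The first one is denoted by $\phi$. For $e\in\{-1,0,1\}^n$ let

$$\partial_ev=(v(\cdot+he)-v)/h,\qquad\partial_e^2v=(\partial_ev+\partial_{-e}v)/h.$$

We use the standard discrete Sobolev and inverse inequalities

$$
\begin{gathered}
\|v\|_6+\|\partial_ev\|+h\|Av\|\le C\|v\|_V,\qquad h\|v\|_V\le C\|v\|,\\
\|v\|_\infty+\|\partial_ev\|_4+\|\partial_e^2v\|\le C\|Av\| .
\end{gathered}\tag{2.2}
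$$

If $w\ge0$ and $B=A+w$, then $0\le B^{-1}\le A^{-1}$ entrywise. Hence

$$\|v\|_\infty+\|v\|_B\le C\|Bv\|,\qquad\text{where }\|v\|_B^2:=(Bv,v)=\|v\|_V^2+\|\sqrt w\,v\|^2. \tag{2.3}$$

Constants may depend on $n$, $\nu$, the numbers of smoothing steps and the bound $\Gamma$ below. They never depend on $\alpha$, $\varepsilon$, $H$, $m$ or the cycle index.

**Definition 2.1** For a solution $(y,p)$ of (1.1) put $w=\beta'(y)$ and $q=1+\beta''(y)p$. The solution is *$\Gamma$-regular* if $\beta$ is $C^2$ near all interior nodal values of $y$, $q\ge0$, and $\|f\|_\infty,\|y_d\|_\infty,\|u\|_\infty\le\Gamma$.

All our examples satisfy $p\le0$. The following consequence is familiar; cf. [1].

**Lemma 2.2** *If $\beta$ is concave and $(y,p)$ solves (1.1) with $p\le0$, then $q\ge1$, and $(y,u)$ is the unique global minimizer of the discrete penalized problem.*

*Proof* We have $\beta''(y)p\ge0$. The Lagrangian $J(\tilde y,\tilde u)+(p,A\tilde y+\beta(\tilde y)-\tilde u-f)$ is strictly convex, is stationary at $(y,u)$, and equals $J$ on the feasible set. □

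As in [11], $R$ is full weighting and $P=R^*$ is multilinear interpolation. Thus $Rv=\sum_ec_ev(\cdot+he)$ with $c_e=c_{-e}>0$ and $\sum_e c_e=1$. The adjoint of $P$ in the $V$-products is $T^0=A_{\ell-1}^{-1}RA_\ell$. We put $D=R-T^0$.

**Lemma 2.3**

(i) *$\|Pv\|_V\le\|v\|_V$, and $\|Dv\|+\|(I-PR)v\|+\|(I-PT^0)v\|\le Ch_\ell^2\|A_\ell v\|$.*

(ii) *If $v_\ell$ is the injection of $v$ from level $m$ to level $\ell$, then $\|A_\ell v_\ell\|\le C\|A_mv\|$ and $\|v_\ell\|_V\le\|v\|_V+Ch_\ell\|A_mv\|$.*

The proof is in the Appendix. By (i) and (2.2), $\|Dv\|\le Ch\|v\|_V$ and $\|Rv\|_V\le C\|v\|_V$.

Until the end of Sect. 3, $(y,p)$ solves (1.1) on level $m$, and $y,p,w,q$ are transferred to the other levels by injection.

**Lemma 2.4** *Let $\max_\varepsilon=\max^G_\varepsilon$, let $(y,p)$ be $\Gamma$-regular, and let $H\le\sigma$. On the smallest interval $\mathcal I$ containing $0$ and the values of $y$,*

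$$\beta'\le C\sigma^{-2/3},\qquad|\beta''|+\operatorname{Var}_{\mathcal I}\beta''\le C\sigma^{-4/3},\qquad|\beta'''|+\operatorname{Var}_{\mathcal I}\beta'''\le C\sigma^{-2}.$$

*On every level, $\|Ay\|+\|p\|_\infty+\|p\|_V\le C$ and $\|Ap\|\le C\sigma^{-1/3}$.*

*Proof* At a negative minimum of $y$ we have $A_my\le0$, so $\beta(y)\ge f+u\ge-2\Gamma$ there. Therefore $|\beta|\le2\Gamma$ on $\mathcal I$ and $\|A_my\|_\infty\le4\Gamma$.

By (2.1), $\min(t,1)\le C(\alpha/\varepsilon)^{1/3}$ on $\mathcal I$. This gives the bounds for $\beta'$ and $\beta''$. The variations are bounded as stated because $\beta''$ has at most two intervals of monotonicity and $\operatorname{Var}_{\mathbb R}\beta'''=24\sigma^{-2}$.

Testing the adjoint equation with $p$ gives $\|p\|_B\le C$ on level $m$. Hence $\|A_mp\|\le C+\|wp\|\le C\sigma^{-1/3}$. Lemma 2.3(ii) transfers these bounds to the other levels. □

The error caused by injecting a coefficient $g$ is the commutator

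$$\mathcal C_gv:=R(gv)-gRv=h\sum_ec_e\,\partial_eg\;v(\cdot+he)=h^2\sum_ec_e\big(\tfrac12v\,\partial_e^2g+\partial_eg\,\partial_ev\big). \tag{2.4}$$

**Lemma 2.5** *Under the assumptions of Lemma 2.4, let $(g,\Lambda)$ be $(w,\sigma^{-4/3})$ or $(q,\sigma^{-2})$. On every level $\ell\ge1$, with $h=h_\ell$,*

$$\|\mathcal C_gv\|_1\le C\Lambda h^2\|v\|_V,\qquad\|\mathcal C_gv\|_{V^*}\le C\Lambda h^{5/3}\|v\|_V .$$

*Proof* We first show that

$$\|\partial_eg\|_4\le C\Lambda,\qquad\|v\,\partial_e^2g\|_1\le C\Lambda\|v\|_V. \tag{2.5}$$

For $g=\beta'(y)$ with $\Lambda=\sigma^{-4/3}$, and for $g=b:=\beta''(y)$ with $\Lambda=\sigma^{-2}$, this follows from Lemma 2.4, (2.2) and Lemma A.1. For $q=1+bp$ we use

$$\partial_eq=p(\cdot+he)\,\partial_eb+b\,\partial_ep,\qquad
\partial_e^2q=p\,\partial_e^2b+b\,\partial_e^2p+\partial_eb\,\partial_ep+\partial_{-e}b\,\partial_{-e}p .$$

Here $\|p\|_\infty\le C$, $\|b\|_\infty(\|\partial_ep\|_4+\|\partial_e^2p\|)\le C\sigma^{-5/3}$ and $\|\partial_eb\|_4\|\partial_ep\|\|v\|_4\le C\sigma^{-2}\|v\|_V$. This proves (2.5).

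The last form of (2.4) now gives the $L^1$-bound, and the middle form gives $\|\mathcal C_gv\|\le C\Lambda h\|v\|_V$. The second assertion follows from $\|\cdot\|_{V^*}\le C\|\cdot\|_{6/5}\le C\|\cdot\|_1^{2/3}\|\cdot\|^{1/3}$. □

## 3 FAS multigrid

### 3.1 The linearized cycle

Write (1.1) as $\mathcal N_\ell(X)=F$ with $X=(y,p)$. On level $0$, Algorithm 2 of [11] solves this system exactly. On level $\ell\ge1$ it proceeds as follows.

1. Apply $s_1\ge1$ collective Gauss–Seidel sweeps to $X$.
2. Inject $X$ to obtain $X_c$, and put $F_c=\mathcal N_{\ell-1}(X_c)+R(F-\mathcal N_\ell(X))$.
3. Starting from $X_c$, apply $\gamma\ge1$ cycles for the right hand side $F_c$ to obtain $\tilde X_c$.
4. Add $P(\tilde X_c-X_c)$ to $X$ and apply $s_2\ge0$ sweeps.

At a $\Gamma$-regular solution and its injections the Jacobians are

$$L_\ell=A_\ell+Z,\qquad Z=\begin{pmatrix}w&-1/\nu\\ q&w\end{pmatrix},$$

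where scalar operators act componentwise. If $L_\ell(Y,\Pi)=(r_1,r_2)$, then

$$\nu^{-1}\|\Pi\|^2+\|\sqrt q\,Y\|^2=(r_2,Y)-(r_1,\Pi). \tag{3.1}$$

So $L_\ell$ is invertible, and since $w,q\ge0$ its diagonal $2\times2$ blocks are invertible too. The nodal systems and the coarsest system thus have locally unique solutions, and we understand the algorithm to select these. The cycle is then a $C^1$ map near the solution.

The derivative of $X_c$ cancels in $\tilde X_c-X_c$. Induction over the levels therefore shows that the derivative of the cycle at the solution is $M_m$, where

$$M_0=0,\qquad M_\ell=S_\ell^{s_2}\big(I-P(I-M_{\ell-1}^\gamma)T_\ell\big)S_\ell^{s_1},\qquad T_\ell=L_{\ell-1}^{-1}RL_\ell. \tag{3.2}$$

Here $S_\ell=(W+Z)^{-1}(W-A)$, and $W$ is the lower triangular part of $A$ including the diagonal. If the spectral radius satisfies $\rho(M_m)<1$, the iteration converges locally. If $\rho(M_m)>1$, the solution is *unstable*: there are initial values arbitrarily close to it whose iterates leave a fixed neighborhood.

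For $0<\kappa\le1$ and a pair $X=(v,z)$ define

$$\|X\|_\kappa^2=\|v\|_V^2+\kappa^2\|z\|_V^2,\qquad[X]=(Av,\phi)/\|\phi\|_V .$$

Let $S^0=I-W^{-1}A$ be the Poisson smoother. We have $(Wv,v)\ge nh^{-2}\|v\|^2$ and $S_\ell-S^0=-(W+Z)^{-1}ZS^0$. Rescaling the second component by $\kappa$ and using (2.2) gives

$$\|S_\ell-S^0\|_\kappa\le Ch_\ell\zeta,\qquad\zeta=\|w\|_\infty+\kappa\|q\|_\infty+(\nu\kappa)^{-1},\qquad\text{if }h_\ell^2\zeta\le\tfrac12. \tag{3.3}$$

The definitions of $T_\ell$ and $T^0$ give

$$L_{\ell-1}(T_\ell-T^0)X=(RZ-ZT^0)X=(\mathcal C_wv,\ \mathcal C_qv+\mathcal C_wz)+ZDX. \tag{3.4}$$

**Definition 3.1** Let $\theta\ge0$ and $0<\delta<1$. A matrix $M$ has *property $\mathcal S(\theta,\delta)$* if

$$(1+\delta)\|MX\|_\kappa^2-(1-\delta)\|X\|_\kappa^2\le\theta\big([MX]^2-[X]^2\big)\qquad\text{for all }X.$$

The property is preserved when $\delta$ is decreased. By telescoping, it passes to all powers $M^\gamma$. For $\theta=0$ it says that $\|M\|_\kappa^2\le(1-\delta)/(1+\delta)$.

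For $\theta>1$ it implies instability. Indeed, the form $\mathcal Q(X)=\theta[X]^2-\|X\|_\kappa^2$ is positive at $(\phi,0)$, and

$$\mathcal Q(MX)\ge\mathcal Q(X)+\delta\|X\|_\kappa^2\ge(1+\delta/\theta)\mathcal Q(X).$$

Iterating this inequality yields

$$\rho(M)^2\ge1+\delta/\theta. \tag{3.5}$$

**Lemma 3.2** *There are $\delta_0=\delta_0(n)\in(0,1)$ and $C_*=C_*(n,\theta,s_1,s_2)\ge1$ with the following property. Let $\delta\le\delta_0$ and $h_\ell\le\eta<\delta/C_*$. Let $S,T$ be linear maps with $\|S-S^0\|_\kappa,\|T-T^0\|_\kappa\le\eta$. If $G$ has property $\mathcal S(\theta,\delta)$ on level $\ell-1$, then*

$$M=S^{s_2}\big(I-P(I-G)T\big)S^{s_1}$$

*has property $\mathcal S(\theta,\delta-C_*\eta)$ on level $\ell$.*

*Proof* (i) *The Poisson cycle.* For a grid function $v$ and $r=v-S^0v$ we have

$$\|v\|_V^2-\|S^0v\|_V^2=2nh^{-2}\|r\|^2,\qquad AS^0v=(W-A)r.$$

Hence $\|S^0\|_\kappa\le1$ and $h^2\|AS^0v\|^2\le\frac n2(\|v\|_V^2-\|S^0v\|_V^2)$.

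Put $X'=(S^0)^{s_1}X$. Since $\|T^0\|_\kappa=\|P\|_\kappa\le1$, we may define

$$d^2=\|X'\|_\kappa^2-\|T^0X'\|_\kappa^2=\big((I-PT^0)X',X'\big)_\kappa .$$

Lemma 2.3(i) and the estimate for the last sweep give $d^2\le C_A(\|X\|_\kappa^2-\|X'\|_\kappa^2)$ with $C_A=C_A(n)$. Thus $\|X\|_\kappa^2\ge\|T^0X'\|_\kappa^2+(1+1/C_A)d^2$. For $\delta\le\delta_0:=1/(2C_A+1)$ it follows that

$$(1+\delta)d^2-(1-\delta)\|X\|_\kappa^2\le-(1-\delta)\|T^0X'\|_\kappa^2. \tag{3.6}$$

For any coarse pair $U'$, expanding the square and using $\|P\|_\kappa\le1$ gives

$$\|X'+P(U'-T^0X')\|_\kappa^2\le d^2+\|U'\|_\kappa^2. \tag{3.7}$$

Finally, each of $S^0$, $T^0$ and $P$ changes $[\,\cdot\,]$ by at most $Ch$ times the norm of its argument. This follows, respectively, from $\|v-S^0v\|\le Ch\|v\|_V$, $\|P\phi-\phi\|_V\le Ch$ and $R\phi=(1+O(h^2))\phi$. Here we also use that the first eigenvalues of the two levels differ by $O(h^2)$.

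(ii) *Perturbation.* Let $U=TS^{s_1}X$, $U'=GU$ and $N^2=\|X\|_\kappa^2+\|U'\|_\kappa^2$. With constants independent of $G$ and $C_*$,

$$U=T^0X'+O(\eta N),\qquad MX=(S^0)^{s_2}\big(X'+P(U'-T^0X')\big)+O(\eta N).$$

Consequently $[U]=[X]+O(\eta N)$ and $[MX]=[U']+O(\eta N)$. Let $\delta'=\delta-C_*\eta$. Using (3.7), then (3.6), then the property of $G$, we obtain

$$
\begin{aligned}
(1+\delta')\|MX\|_\kappa^2-(1-\delta')\|X\|_\kappa^2
&\le(1+\delta)(d^2+\|U'\|_\kappa^2)-(1-\delta)\|X\|_\kappa^2+(C-C_*)\eta N^2\\
&\le(1+\delta)\|U'\|_\kappa^2-(1-\delta)\|U\|_\kappa^2+(C'-C_*)\eta N^2\\
&\le\theta\big([MX]^2-[X]^2\big)+(C''-C_*)\eta N^2 .
\end{aligned}
$$

Choose $C_*=\max(1,C'')$. □

### 3.2 Convergence below the threshold

**Theorem 3.3** *Let $\max_\varepsilon=\max^G_\varepsilon$. There is $\rho_0=\rho_0(n)<1$, and for every $\Gamma$ there is $c>0$, such that*

$$H\le c\,\varepsilon\sqrt\alpha\quad\Longrightarrow\quad\rho(M_m)\le\rho_0$$

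*at every $\Gamma$-regular solution, for all $m\ge1$ and $\gamma\ge1$.*

*Proof* Let $\kappa=\sigma^{1/2}$, $\ell\ge1$ and $t=h_\ell/\sigma\le c\le1$. Lemma 2.4 gives $\zeta\le C/\sigma$ in (3.3). Hence $\|S_\ell-S^0\|_\kappa\le Ct$ if $c$ is small. We prove the same bound for $T_\ell-T^0$.

(i) *The residual.* Let $X=(v,z)$ with $\|v\|_V\le1$ and $\|z\|_V\le\sigma^{-1/2}$. By (3.4), the pair $(Y,\Pi)=(T_\ell-T^0)X$ solves

$$BY-\Pi/\nu=g_1+g_2,\qquad B\Pi+qY=g_3+qDv+wDz, \tag{3.8}$$

where $B=A_{\ell-1}+w$ and

$$g_1=wDv-Dz/\nu,\qquad g_2=\mathcal C_wv,\qquad g_3=\mathcal C_qv+\mathcal C_wz.$$

Since $w\le C\sigma^{-2/3}$ and $0\le q\le C\sigma^{-4/3}$, Lemmas 2.3 and 2.5 yield

$$
\begin{gathered}
\|g_1\|+\|g_3\|_1+\|\sqrt q\,Dv\|+\|\sqrt w\,Dz\|\le Ct,\\
\|g_2\|_{V^*}\le Ct\sigma^{1/3},\qquad\|g_3\|_{V^*}\le Ct\sigma^{-1/3}.
\end{gathered}
$$

(ii) *Stability.* Put $E^2=\nu^{-1}\|\Pi\|^2+\|\sqrt q\,Y\|^2$. Split $Y=Y_1+Y_2$ with $BY_1=g_1+\Pi/\nu$ and $BY_2=g_2$. By (2.3),

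$$\|Y_1\|_\infty+\|Y_1\|_B\le C(t+E),\qquad\|Y_2\|_B\le Ct\sigma^{1/3}.$$

Testing the second equation of (3.8) with $\Pi$ gives

$$\|\Pi\|_B^2\le Ct\sigma^{-1/3}\|\Pi\|_B+C\sigma^{-2/3}(t+E)E.$$

Hence $\|\Pi\|_B\le C\sigma^{-1/3}(t+E)$. Identity (3.1) reads

$$E^2=(g_3,Y_1)+(g_3,Y_2)+(qDv,Y)+(wDz,Y)-(g_1,\Pi)-(g_2,\Pi).$$

We estimate the first term by $\|g_3\|_1\|Y_1\|_\infty$. In the second and sixth we pair $V^*$ with $V$, and the factors $\sigma^{\pm1/3}$ cancel. The remaining terms are bounded by $\|\sqrt q\,Dv\|E$, $\|\sqrt w\,Dz\|\|Y\|_B$ and $C\|g_1\|E$.

Altogether $E^2\le Ct(t+E)$, so $E\le Ct$. Thus $\|Y\|_V+\kappa\|\Pi\|_V\le Ct$, that is, $\|T_\ell-T^0\|_\kappa\le Ct$.

(iii) *Induction.* The matrix $M_0=0$ has property $\mathcal S(0,\delta_0)$. Apply Lemma 3.2 with $G=M_{\ell-1}^\gamma$ and $\eta_\ell=Ch_\ell/\sigma$. Since $\sum_{\ell\ge1}\eta_\ell\le Cc$, the matrix $M_m$ has property $\mathcal S(0,\delta_0/2)$ if $c$ is small. The assertion follows with $\rho_0^2=(2-\delta_0)/(2+\delta_0)$. □

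### 3.3 Instability above the threshold

In the following examples the state enters the penalized region only between the nodes of the coarsest grid. That grid then misses a part of the Hessian which all finer grids see.

Let $\omega$ denote either $\cos(2\pi x_1/H)$ or the square wave that equals $1$ if $x_1/H \bmod 1\in[0,\frac12)$ and $-1$ otherwise. In both cases $\omega=1$ on the coarsest grid, $\omega$ changes sign under a shift by $H/2$, and its variation over a period is $4$.

**Lemma 3.4** *There are $\bar q>0$, $\rho_1>1$ and $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ such that for every $C_1$ the following holds with some $H_0>0$. Let $H\le H_0$ and $q\ge1$. Suppose that*

$$w\qquad\text{and}\qquad\tilde q:=q-1-\bar q\chi(1-\omega)$$

*vanish on the coarsest grid and have Lipschitz constant at most $C_1$ on the interior nodes. Then $\rho(M_m)\ge\rho_1$ for all $m\ge1$ and $\gamma\ge1$.*

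*Proof* (i) *The coarsest level.* Let $\bar q=1+\nu(n+1)^2\pi^4$. The operator $L_0$ has the coefficients $w=0$ and $q=1$. Let $\bar L=A_0+\bar Z$ have the coefficients $w=0$ and $q=1+\bar q$, and put $G=I-L_0^{-1}\bar L$. Then

$$G(v,z)=(v',\nu A_0v'),\qquad v'=-\bar q\,(I+\nu A_0^2)^{-1}v.$$

Let $\mu_k=\bar q/(1+\nu\lambda_k^2)$. For small $H$ the first eigenvalue is at most $n\pi^2$, and all others are at least $(n+2)\pi^2$. So there are constants $\mu_-<1<\mu_+$ with $\mu_+\le\mu_k\le\bar q$ for the first mode and $\mu_k\le\mu_-$ for the others.

Let $v_k$ be the coefficients of $v$ in the $V$-orthonormal sine basis. Since $\nu\lambda_k\mu_k\le\bar q\sqrt\nu/2$,

$$\|GX\|_\kappa^2\le\sum_k\big(\mu_k^2+\kappa^2\nu\bar q^2/4\big)v_k^2,\qquad[GX]^2\ge\mu_+^2[X]^2 .$$

Fix $\kappa\le1$ and $\delta\le\delta_0$ with $(1+\delta)(\mu_-^2+\kappa^2\nu\bar q^2/4)\le1-\delta$. Fix $\theta>1$ with $\theta(\mu_+^2-1)\ge2(\bar q^2+1)$. Then $G$ has property $\mathcal S(\theta,\delta)$. These choices depend only on $n$ and $\nu$.

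With $\tilde T=\bar L^{-1}RL_1$ we have $T_1=(I-G)\tilde T$. Therefore

$$M_1=S_1^{s_2}\big(I-P(I-G)\tilde T\big)S_1^{s_1}. \tag{3.9}$$

(ii) *Bounds on all levels.* For small $H$ we have $|w|,|\tilde q|\le1$, so $Z$ is uniformly bounded. Hence $\|S_\ell-S^0\|_\kappa\le Ch_\ell$ by (3.3).

By (3.1) and $q\ge1$, the inverses of $L=L_\ell$ and $L=\bar L$ are uniformly bounded in $L^2$. The identity

$$L^{-1}=A^{-1}-A^{-1}(Z-ZL^{-1}Z)A^{-1}$$

shows that they are also bounded from $V^*$ to $V$, by a constant depending only on $n$ and $\nu$.

For $g\in\{w,\tilde q,\chi\}$, (2.4) gives $\|\mathcal C_gv\|=O(h)\|v\|$. Moreover,

$$\mathcal C_{\chi\omega}v=\chi(R\omega-\omega)Rv+\sum_ec_e\,\omega(\cdot+he)\big((\chi v)(\cdot+he)-\chi Rv\big).$$

The last sum involves only differences of $\chi$ and $v$ within one stencil, so its $L^2$-norm is $O(h)\|v\|_V$. Thus, with a constant depending on $\chi$ and $C_1$,

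$$(RZ-ZT^0)X=\big(0,\ \bar q\chi(\omega-R\omega)Rv\big)+O(h_\ell)\|X\|_\kappa\qquad\text{in }L^2. \tag{3.10}$$

(iii) *Level one.* Here $R\omega=0$ and $\omega=1$ at the coarse nodes. By (3.10) and $\|Dv\|\le CH\|v\|_V$,

$$\bar L(\tilde T-T^0)X=(RZ-\bar ZT^0)X=\big(0,\ \bar q(\chi-1)Rv\big)+O(H)\|X\|_\kappa .$$

Hölder's inequality and (2.2) give $\|(1-\chi)Rv\|_{V^*}\le C\|1-\chi\|\|v\|_V$. Therefore

$$\|\tilde T-T^0\|_\kappa\le C_2\|1-\chi\|+O(H),\qquad C_2=C_2(n,\nu).$$

We now fix $\chi$ with $C_*C_2\|1-\chi\|_{L^2(\Omega)}<\delta/4$. For small $H$ the same inequality holds with the discrete norm.

(iv) *Levels $\ell\ge2$.* On level $\ell-1$, the function $\omega-R\omega$ depends only on $x_1$. It changes sign under the shift by $H/2$, which is a multiple of $h_{\ell-1}$. Its absolute values sum to at most $1$ over a period. Hence all its partial sums in the $x_1$-direction are bounded by $1$.

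So $\omega-R\omega$ is the difference quotient of a function bounded by $h_{\ell-1}$. For every coarse grid function $\xi$, summation by parts gives

$$\big|\big(\chi(\omega-R\omega)Rv,\xi\big)\big|\le Ch_\ell\|v\|_V\|\xi\|_V.$$

With (3.4) and (3.10) we obtain $\|T_\ell-T^0\|_\kappa=O(h_\ell)$.

(v) *Induction.* Apply Lemma 3.2 to (3.9), and then to (3.2) for $\ell=2,\dots,m$. The total loss in $\delta$ is at most $\delta/4+O(H)$. For small $H_0$, the matrix $M_m$ thus has property $\mathcal S(\theta,\delta/2)$, and (3.5) completes the proof. □

**Theorem 3.5** *Let $\max_\varepsilon=\max^G_\varepsilon$. There are $\Gamma_0$, $H_0>0$ and $\rho_1>1$ with the following property. Whenever*

$$\varepsilon\sqrt\alpha\le H\le H_0,\qquad m\ge1,$$

*there are data on level $m$ whose unique global minimizer is $\Gamma_0$-regular and satisfies $\rho(M_m)\ge\rho_1$ for every $\gamma\ge1$.*

*Proof* Let $\omega$ be the cosine and put

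$$g=\frac{\bar q\chi(1-\omega)}{6\nu\phi},\qquad y=-\sigma^2g,\qquad p=-\nu\phi .$$

Define $f$ and $y_d$ by (1.1). The function $g$ is nonnegative, vanishes on the coarsest grid, and satisfies $|\nabla^jg|\le CH^{-j}$ for $j\le2$.

Since $\alpha\varepsilon\le\sigma\le H$, we have $t=\alpha\varepsilon g\le1$ if $H_0$ is small. Then (2.1) gives

$$w=\sigma^2g^2(3-2\alpha\varepsilon g),\qquad q=1+\bar q\chi(1-\omega)-6\nu\alpha\varepsilon\,\phi g^2 .$$

So $w$ and $\tilde q$ vanish on the coarsest grid and have bounded Lipschitz constants. The data are bounded, because $\|Ay\|_\infty\le C\sigma^2/H^2\le C$ and $|\beta(y)|\le C\sigma^4$. Lemmas 2.2 and 3.4 give the assertion. □

The next theorem shows that changing the smoothing does not help.

**Theorem 3.6** *For every $C_0>0$ there are $\Gamma_0$, $H_0>0$ and $\rho_1>1$ such that the conclusion of Theorem 3.5 holds for all $H\le H_0$ and $m\ge1$ in each of the following cases:*

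(a) *$\max_\varepsilon=\max^g_\varepsilon$, with arbitrary $\alpha,\varepsilon\in(0,1]$;*

(b) *$\max_\varepsilon=\max^l_\varepsilon$ and $\varepsilon\le C_0h_m^2$;*

(c) *$\beta$ is any nondecreasing concave $C^2$ function that vanishes on $[0,\infty)$ and satisfies $\beta(-C_0h_m^2)\le-1$.*

*Proof* We choose two values $t_\pm$ for the state. With $\tau=\alpha\varepsilon h_m^4$, take $t_\pm=\pm\tau$ in case (a) and $t_\pm=\varepsilon\pm\tau$ in case (b).

In case (c), take $t_+=0$ and let $t_-$ be the largest negative number with $\beta''(t_-)=-1$. Such a number exists in $[-C_0h_m^2,0]$, since otherwise $|\beta(-C_0h_m^2)|\le C_0^2h_m^4/2<1$ for small $H_0$.

In all cases $\beta$ is $C^2$ near $t_\pm$, the functions $\beta,\beta',\beta''$ vanish at $t_+$, and

$$k:=-\beta''(t_-)\ge\tfrac12,\qquad|t_\pm|+|\beta(t_-)|+\beta'(t_-)\le Ch_m^2 .$$

Let $\omega$ be the square wave. Set $y=t_\pm$ at the interior nodes where $\omega=\pm1$, set $p=-2\bar q\chi/k$, and define the data by (1.1). They are bounded because $\|A_my\|_\infty\le4nh_m^{-2}\|y\|_\infty\le C$.

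We have $q=1+\bar q\chi(1-\omega)$. The coefficient $w$ vanishes on the coarsest grid and is at most $Ch_m^2$, so its Lipschitz constant is bounded. Lemmas 2.2 and 3.4 apply. □

*Remark 3.7* (i) In case (a) the data differ by $O(h_m^2)$ in the maximum norm from the smooth functions $-p/\nu$ and $-\Delta p$, which do not depend on the grids. For fixed $\alpha,\varepsilon$ they are thus second order accurate discretizations of one smooth problem.

(ii) By the maximum principle, the inequality in (c) guarantees $y\ge-C_0h_m^2$ for all loads with $|f+u|\le1$.

## 4 Multigrid method of the second kind

In this section $n\le2$, $\max_\varepsilon=\max^G_\varepsilon$, $\lambda=n\pi^2$ and $\nu\lambda^2>1$. For $n=2$ this covers all values of $\nu$ tested in [11]. On every grid we use the nodal values of

$$f=\phi,\qquad y_d=-\nu\lambda\phi. \tag{4.1}$$

For all $\alpha,\varepsilon$ the continuous penalized problem has the solution $y=0$, $u=-\phi$, with $w=0$ and $q=1$. Neither this solution nor its linearization depends on the parameters.

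Algorithm 3 of [11] solves $u=F_\ell(u)+g$, where $F_\ell$ maps a control to its adjoint state divided by $\nu$. On the finest level $g=0$, and level $0$ is solved exactly. The algorithm uses the exact solutions $\tilde u_\ell=F_\ell(\tilde u_\ell)$ of the coarser levels. One cycle is:

1. Set $u\leftarrow F_\ell(u)+g$.
2. Starting from $\tilde u_{\ell-1}$, apply two cycles with right hand side $R(u-F_\ell(u)-g)$ to obtain $u_c$.
3. Subtract $P(u_c-\tilde u_{\ell-1})$ from $u$.

From now on $y,p,w,q$ and $B=A+w$ belong to the solution of (1.1) on the level in question. Differentiating the state and adjoint equations gives $F_\ell'(\tilde u_\ell)=-K_\ell$ with $K_\ell=\nu^{-1}B^{-1}qB^{-1}$. With $Q_\ell=I+K_\ell$, the derivative of the cycle is

$$M_0=0,\qquad M_\ell=-\big(I-P(I-M_{\ell-1}^2)Q_{\ell-1}^{-1}RQ_\ell\big)K_\ell. \tag{4.2}$$

Let $\hat\lambda$ be the first eigenvalue of $A$, and put $d=\lambda-\hat\lambda=n\pi^4h^2/12+O(h^4)$.

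**Lemma 4.1** *For small $h$, uniformly in $\alpha,\varepsilon$, system (1.1) with the data (4.1) has exactly one solution. It is the global minimizer and satisfies*

$$-3\phi\le u\le0,\qquad q\ge1,\qquad\|u+\phi\|+\|y\|_\infty\le Ch^2 .$$

*Proof* A minimizer exists and solves (1.1). For any solution let $a_\pm=\max(y^\pm/\phi)$, where $y^\pm=\max(0,\pm y)$. Put $k=1/(\nu\hat\lambda^2)$, which stays below a constant less than $1$ for small $h$.

From $Bp=-\nu\lambda\phi-y$ and $0\le B^{-1}\phi\le\phi/\hat\lambda$ we get

$$-(\nu\lambda+a_+)\phi/\hat\lambda\le p\le(a_--\nu\lambda)^+\phi/\hat\lambda .$$

The comparison principle for the state equation then gives

$$a_-\le d/\hat\lambda^2+ka_+,\qquad a_+\le k\max(\nu\lambda,a_-).$$

For small $h$ this forces $a_\pm<\nu\lambda$, and hence $-3\phi\le u\le0$. Lemma 2.2 gives uniqueness and $q\ge1$.

Every feasible pair satisfies $u+\phi=Ay+\beta(y)$, and therefore

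$$J(y,u)-J(0,-\phi)=\tfrac12\|y\|^2+\tfrac\nu2\|Ay+\beta(y)\|^2+\nu\big(\phi,\ d\,y-\beta(y)\big). \tag{4.3}$$

At the minimizer this is nonpositive. Since $\beta\le0$, we obtain $\|y\|+\|u+\phi\|\le Cd$. Finally, $(Ay,\beta(y))\ge0$ by monotonicity, so $\|y\|_\infty\le C\|Ay\|\le C\|u+\phi\|$. □

**Lemma 4.2** *Let $\Lambda=\sqrt{3d}/\sigma$. Along any sequence with $h\to0$ and $\sigma/h\to0$,*

$$\|w\|\to0,\qquad\|q^{-1/2}\|_4\to0,\qquad\|\Lambda^{-1}AQ\phi-2\phi^2/\lambda\|\to0 .$$

*Proof* (i) *Rescaling.* Note that $\Lambda\to\infty$. Put $r=d/\Lambda$, $\psi=-y/r$ and $b(s)=-\beta(-rs)/(dr)$. With $\tau=r/\varepsilon=\sqrt{\alpha d/3}\to0$, (2.1) gives

$$b(s)=\tfrac13s^3(1-\tau s/2)\qquad\text{on }[0,1/\tau].$$

The function $b$ is convex, vanishes for $s\le0$ and is affine for $s\ge1/\tau$. It satisfies $(b')^{3/2}+(b'')^3\le Cb$. Moreover,

$$w=d\,b'(\psi),\qquad q=1+\nu\Lambda\,b''(\psi)|u| .$$

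(ii) *The limit of $\psi$.* Divide (4.3) by $\nu dr$ and compare $y$ with the state $-r\xi$, where $\xi\in C_c^\infty(\Omega)$ and $0\le\xi\le1$. For this competitor the two quadratic terms contribute $O(1/\Lambda)$. Passing to the limit and then letting $\xi\uparrow1$ gives

$$\limsup\,(\phi,b(\psi)-\psi)\le-\tfrac23\int_\Omega\phi .$$

The convex functions $b(s)-s$ converge locally uniformly to $(s^+)^3/3-s$, which has the strict minimum $-2/3$ at $s=1$. So for each $\eta>0$ there is $c_\eta>0$ such that eventually, uniformly in $s$,

$$b(s)-s\ge-\tfrac23-o(1)+c_\eta(|s-1|-\eta)^+ .$$

It follows that $(\phi,|\psi-1|)\to0$ and $(\phi,b(\psi))\le C$. In particular $b''(\psi)\to2$ in measure, with the nodes weighted by $h^n$. Since $\|u+\phi\|\to0$, we get $q\to\infty$ in measure. Together with $q\ge1$ this gives $\|q^{-1/2}\|_4\to0$.

At interior nodes $\phi\ge h^n$. Hence $\|b(\psi)\|_1\le Ch^{-n}$ and $\|b(\psi)\|_\infty\le Ch^{-2n}$. As $n\le2$,

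$$\|w\|^2\le Cd^2\|b(\psi)^{4/3}\|_1\le Ch^{4-5n/3}\to0.$$

(iii) *The operator $Q$.* Let $z=B^{-1}\phi$. Then $0\le z\le\phi/\hat\lambda$, and $\phi/\hat\lambda-z=B^{-1}(w\phi)/\hat\lambda\to0$ uniformly by (2.3). We have

$$BQ\phi=(\hat\lambda+w)\phi+z/\nu+\Lambda\,b''(\psi)|u|z .$$

The function $b''(\psi)|u|z$ is bounded in $L^3$, because $|u|z\le C\phi^2$ and $(\phi,b(\psi))\le C$. Its difference from $2\phi^2/\lambda$ tends to zero in measure, hence in $L^2$. Finally, $\|wQ\phi\|\le C\|w\|\|BQ\phi\|=o(\Lambda)$ by (2.3), so $B$ may be replaced by $A$. □

**Theorem 4.3** *Let $n\le2$, $\nu>(n\pi^2)^{-2}$ and $\max_\varepsilon=\max^G_\varepsilon$, and let the data be (4.1).*

(i) *There are $c,C>0$ such that $H\le c\,\varepsilon\sqrt\alpha$ implies $\|M_m\|\le Ch_m^2/(\alpha\varepsilon^2)\le\frac12$ for all $m\ge1$.*

(ii) *For every $\varrho>1$ there are $C_\varrho,H_\varrho>0$ such that the two-grid method satisfies $\rho(M_1)\ge\varrho$ whenever $C_\varrho\,\varepsilon\sqrt\alpha\le H\le H_\varrho$.*

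*Proof* (i) By (2.1) and Lemma 4.1, $\|w\|_\infty+\|q-1\|_\infty\le Ch_\ell^2/\sigma^2$. Hence

$$\|K_\ell-\nu^{-1}A_\ell^{-2}\|\le Ch_\ell^2/\sigma^2.$$

Since $RA_\ell^{-1}-A_{\ell-1}^{-1}R=DA_\ell^{-1}$, Lemma 2.3(i) gives the same bound for $K_{\ell-1}R-RK_\ell$ and for $(I-PR)K_\ell$. We have $\|Q_{\ell-1}^{-1}\|\le1$ and

$$(I-PQ_{\ell-1}^{-1}RQ_\ell)K_\ell=(I-PR)K_\ell+PQ_{\ell-1}^{-1}(K_{\ell-1}R-RK_\ell)K_\ell .$$

Thus (4.2) yields $\|M_\ell\|\le C(h_\ell^2/\sigma^2+\|M_{\ell-1}\|^2)$. For small $c$ the assertion follows by induction.

(ii) It suffices to show that $\rho(M_1)\to\infty$ along any sequence with $H\to0$ and $\sigma/H\to0$. Write

$$M_1=-\Sigma\,\Theta,\qquad\Sigma=Q_1^{-1}-PQ_0^{-1}R,\qquad\Theta=Q_1K_1.$$

Here $\Sigma$ is symmetric and $\Theta$ is symmetric positive definite. So $M_1$ is similar to $-\Theta^{1/2}\Sigma\Theta^{1/2}$, and for all $v,v'$,

$$|(\Sigma v,v')|\le\rho(M_1)\,(\Theta^{-1}v,v)^{1/2}(\Theta^{-1}v',v')^{1/2}. \tag{4.4}$$

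Let $\mathcal E$ map each coarse mode $\phi_k$ to $\phi_k/r_k$ on the fine grid, where $r_k=\prod_i\cos^2(k_i\pi h_1/2)\ge2^{-n}$. Then $R\mathcal E=I$. We choose $v=\mathcal EQ_0\phi$ and $v'=Q_1\phi$.

Let $c_0=2\lambda^{-2}\int_\Omega\phi^3>0$. By Lemma 4.2, $(Q_\ell\phi,\phi)=\Lambda_\ell(c_0+o(1))$ and $\|Q_\ell\phi\|\le C\Lambda_\ell$ for $\ell=0,1$. Since $\Lambda_0/\Lambda_1\to2$,

$$(\Sigma v,v')=(v,\phi)-(P\phi,Q_1\phi)=\Lambda_1(c_0+o(1)).$$

Next,

$$(\Theta^{-1}v',v')=\|\phi\|^2+\nu\|q_1^{-1/2}B_1\phi\|^2\le C,\qquad(\Theta^{-1}v,v)\le(K_1^{-1}v,v)=\nu\|q_1^{-1/2}B_1v\|^2 .$$

The sine multiplier $\mathcal F=A_1\mathcal EA_0^{-1}$ is uniformly bounded in $L^2$ and in $V$. Hence $\|\mathcal F(\phi^2)\|_4\le C$, and Lemma 4.2 gives

$$A_1v=2\lambda^{-1}\Lambda_0\,\mathcal F(\phi^2)+o(\Lambda_0)\quad\text{in }L^2.$$

Since $q_1\ge1$ and $\|q_1^{-1/2}\|_4\to0$, we obtain $\|q_1^{-1/2}A_1v\|=o(\Lambda_1)$. Also $\|w_1v\|\le C\|w_1\|\|A_1v\|=o(\Lambda_1)$.

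Thus (4.4) reads $\Lambda_1(c_0+o(1))\le\rho(M_1)\,o(\Lambda_1)$, which proves the assertion. □

*Remark 4.4* Wide constant control bounds are strictly inactive in this example, and (1.2) holds on all levels. The smallness condition in [11, Lemma 4.2] therefore cannot be weaker than $H=O(\varepsilon\sqrt\alpha)$. For the method of the second kind we have shown sufficiency of this order only for the data (4.1). For both methods, the sharp condition in the presence of active control bounds remains open.

## Appendix

*Proof of Lemma 2.3* (i) A fine coordinate difference quotient of $Pv$ is a convex combination of coarse ones in the same direction. Each coarse quotient receives the total weight $2^n$. Jensen's inequality gives $\|Pv\|_V\le\|v\|_V$.

Let $h=h_\ell=1/N$ and $a_i=\sin^2(k_i\pi h/2)$, so that $\lambda_k=4h^{-2}\sum_i a_i$. On the coarse grid, $R\phi_k=r_k\phi_k$ and $T^0\phi_k=t_k\phi_k$, where

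$$r_k=\prod_i(1-a_i),\qquad t_k=\frac{r_k\sum_ia_i}{\sum_ia_i(1-a_i)}\in[r_k,1].$$

Hence $|t_k-r_k|\le\sum_i a_i=h^2\lambda_k/4$. For $n=1$ we have $PR\phi_k=(1-a_1)\big((1-a_1)\phi_k-a_1\phi_{N-k}\big)$. Taking tensor products gives $\|(I-PR)\phi_k\|\le Ch^2\lambda_k$.

These operators couple only the at most $2^n$ modes related by the reflections $k_i\mapsto N-k_i$. The bounds for $D$ and $I-PR$ follow. The last bound follows from $I-PT^0=I-PR+PD$.

(ii) Let $N=1/h_\ell$ and split $v=v'+v''$, where $v'$ contains the modes with all $k_i<N$. Injection does not increase $\|v'\|_V$ or $\|Av'\|$, because these modes have smaller eigenvalues on the coarser grid.

Each coarse mode has at most one alias in each cube $N(j+(0,1)^n)$, $j\in\mathbb N_0^n\setminus\{0\}$. The eigenvalue of this alias on level $m$ is at least $4N^2|j|^2$. All other modes of $v''$ vanish on level $\ell$. Since $\sum_{j\ne0}|j|^{-4}<\infty$ for $n\le3$, the Cauchy–Schwarz inequality gives $\|v''_\ell\|\le Ch_\ell^2\|A_mv\|$. The inverse inequalities complete the proof. □

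The next lemma is a discrete form of Kato's inequality. It is needed because $\beta'''$ has jumps.

**Lemma A.1** *Let $\Psi$ be Lipschitz on an interval $\mathcal I$ containing $0$ and the values of the grid function $y$, and let $\sup_{\mathcal I}|\Psi'|+\operatorname{Var}_{\mathcal I}\Psi'\le\Lambda$. Then*

$$\|v\,\partial_e^2\Psi(y)\|_1\le C\Lambda\|Ay\|\|v\|_V.$$

*Proof* Let $e\ne0$. Consider a grid line in direction $e$ between two boundary nodes, with values $y_0,\dots,y_k$ and $y_0=y_k=0$. Write $\delta^2y_i=y_{i+1}-2y_i+y_{i-1}$, and let all sums run over $0<i<k$. The first differences of $y$ add up to zero, so each is bounded by $\sum|\delta^2y_i|$.

For $z=(y-s)^+$, convexity gives $\delta^2z_i\ge-|\delta^2y_i|$. Telescoping gives

$$\sum\delta^2z_i\le|y_k-y_{k-1}|+|y_1-y_0|\le2\sum|\delta^2y_i|.$$

Hence $\sum|\delta^2z_i|\le4\sum|\delta^2y_i|$. On $\mathcal I$, the function $\Psi(t)$ is the sum of $\int(t-s)^+\,d\Psi'(s)$ and an affine function with slope at most $\Lambda$ in modulus. Therefore

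$$\sum|\delta^2\Psi(y)_i|\le4\Lambda\sum|\delta^2y_i|.$$

On the same line $\max|v|\le h\sum|\partial_ev|$. Multiply these two bounds and sum over all lines. Since each line has at most $1/h$ interior nodes, the Cauchy–Schwarz inequality gives

$$\|v\,\partial_e^2\Psi(y)\|_1\le4\Lambda\|\partial_e^2y\|\|\partial_ev\|.$$

Now apply (2.2). □

## References

1. Ahmad Ali, A., Deckelnick, K., Hinze, M.: Global minima for optimal control of the obstacle problem. ESAIM Control Optim. Calc. Var. **26**, 64 (2020)
2. Alphonse, A., Wachsmuth, G.: Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029
3. Borzì, A., Kunisch, K.: A multigrid scheme for elliptic constrained optimal control problems. Comput. Optim. Appl. **31**, 309–333 (2005)
4. Borzì, A., Kunisch, K., Kwak, D.Y.: Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system. SIAM J. Control Optim. **41**, 1477–1497 (2003)
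5. Bramble, J.H., Kwak, D.Y., Pasciak, J.E.: Uniform convergence of multigrid V-cycle iterations for indefinite and nonsymmetric problems. SIAM J. Numer. Anal. **31**, 1746–1763 (1994)
6. Bramble, J.H., Pasciak, J.E., Xu, J.: The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms. Math. Comput. **56**, 1–34 (1991)
7. Brandt, A.: Multi-level adaptive solutions to boundary-value problems. Math. Comput. **31**, 333–390 (1977)
8. Brenner, S.C., Liu, S., Sung, L.-Y.: Multigrid methods for saddle point problems: Karush–Kuhn–Tucker systems. arXiv:1811.12434
9. Engquist, B., Luo, E.: Convergence of a multigrid method for elliptic equations with highly oscillatory coefficients. SIAM J. Numer. Anal. **34**, 2254–2273 (1997)
10. Hackbusch, W.: Multi-Grid Methods and Applications. Springer, Berlin (1985)
11. Hintermüller, M., Kopacka, I.: A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs. Comput. Optim. Appl. **50**, 111–145 (2011)
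12. McCormick, S.F.: Multigrid methods for variational problems: general theory for the V-cycle. SIAM J. Numer. Anal. **22**, 634–643 (1985)
13. Papadopoulos, I.P.A., Hintermüller, M.: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622
14. Reusken, A.: Convergence of the multilevel full approximation scheme including the V-cycle. Numer. Math. **53**, 663–686 (1988)
15. Schiela, A., Wachsmuth, D.: Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. ESAIM Math. Model. Numer. Anal. **47**, 771–787 (2013)
16. Stein, P.: Some general theorems on iterants. J. Res. Natl. Bur. Stand. **48**, 82–83 (1952)
17. Ulbrich, M., Ulbrich, S., Bratzke, D.: A multigrid semismooth Newton method for semilinear contact problems. J. Comput. Math. **35**, 486–528 (2017)
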